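\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\prox}{\operatorname{Prox}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Accelerated Rate of Two Adaptive\\
Golden Ratio Primal--Dual Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the ergodic $\mathcal O(1/N^2)$ rate obtained by
Soe and Vetrivel (2026) for two adaptive golden ratio primal--dual algorithms under
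local smoothness. Their analysis carries strong convexity through the one-step
estimate, once for the nonsmooth primal term and once for the differentiable term,
and then matches the resulting coefficients with the parameters of each algorithm.
We show that neither step is needed. The ordinary estimate for convex problems
suffices, because its dissipation term absorbs the errors caused by acceleration
once the primal step-size is small. Strong convexity is used only to bound the
Lagrangian residual from below. One argument thus covers both algorithms on their
full parameter ranges, and it also yields convergence of the iterates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider two finite-dimensional real Hilbert spaces $\mathbb H_1$, $\mathbb H_2$, a
nonzero linear map $K:\mathbb H_1\to\mathbb H_2$, and the problem
\begin{equation}\label{eq:problem}
    \min_{x\in\mathbb H_1}\ f(x)+g(Kx)+h(x).
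\end{equation}
The functions $f$ and $g$ take values in $(-\infty,+\infty]$ and are proper, closed
and convex. The function $h:\mathbb H_1\to\mathbb R$ is convex and \emph{locally
smooth}: it is differentiable, and $\nabla h$ is Lipschitz on each bounded set.
Such models are common in imaging and learning \cite{CP,STV}. Our subject is the
main result of Soe and Vetrivel \cite[Theorems~6.1 and~6.2]{SV1}, which states that
\eqref{eq:problem} can be solved at the ergodic rate $\mathcal O(1/N^2)$, without a
linesearch, when $f$ or $h$ is strongly convex.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\varphi=(1+\sqrt5)/2$, and $\partial$ stands for the convex
subdifferential. For $\lambda>0$, the proximal point $u=\prox_{\lambda f}(v)$ is
characterised by $(v-u)/\lambda\in\partial f(u)$. A convex function $G$ is
\emph{$\mu$-strongly convex} if
$G(u)\ge G(v)+\langle\xi,u-v\rangle+\frac\mu2\|u-v\|^2$ for all $u,v$ and
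$\xi\in\partial G(v)$. Since $\partial(f+h)=\partial f+\nabla h$, the sum $f+h$ has
this property whenever $f$ or $h$ does.

\subsection{Constrained form and Lagrangian}

Problem \eqref{eq:problem} amounts to minimising $\Phi(x,w):=f(x)+h(x)+g(w)$ under
the constraint $Kx=w$. The saddle points of its Lagrangian
$\Phi(x,w)+\langle y,Kx-w\rangle$ form the set
\[
    \mathbf\Pi:=\bigl\{(\bar x,\bar w,\bar y):\
    -K^*\bar y\in\partial f(\bar x)+\nabla h(\bar x),\ \
    \bar y\in\partial g(\bar w),\ \ K\bar x=\bar w\bigr\}.
\]

\begin{assumption}\label{ass}
The set $\mathbf\Pi$ is nonempty, and $f+h$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

This assumption is in force throughout. We fix
$(\bar x,\bar w,\bar y)\in\mathbf\Pi$ and measure progress by the convex function
\begin{equation}\label{eq:J}
    \mathbb J(x,w):=\Phi(x,w)-\Phi(\bar x,\bar w)+\langle\bar y,Kx-w\rangle .
\end{equation}
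Adding the strong convexity inequality for $-K^*\bar y\in\partial(f+h)(\bar x)$ to
the subgradient inequality for $\bar y\in\partial g(\bar w)$ gives
\begin{equation}\label{eq:growth}
    \mathbb J(x,w)\ge\frac\mu2\|x-\bar x\|^2
    \qquad\forall (x,w)\in\mathbb H_1\times\mathbb H_2 .
\end{equation}
We make no other use of strong convexity.

\section{Background and motivation}\label{sec:background}

Golden ratio averaging and the adaptive step-size that accompanies it were
introduced by Malitsky \cite{M} for variational inequalities. Chang and Yang
\cite{CY} turned the averaging into a primal--dual algorithm (GRPDA). In the manner
of Chambolle and Pock \cite{CP}, they accelerated it by increasing the ratio
$\beta_n$ of the dual step-size $\sigma_n$ to the primal step-size $\tau_n$. Locally
smooth terms were treated with a linesearch by Chang, Yang and Zhang \cite{CYZ}, and
without one by Soe, Tam and Vetrivel \cite{STV}. The two algorithms of \cite{SV1}
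accelerate the latter method. The revised version \cite{SV2} of that paper shortens
the step-size estimates and adds convergence of the iterates. It contains the
simplest earlier proof that we know.

The difficulty in such proofs is that the energy must be weighted by $\beta_n$, and
each increase of the weight has to be paid for. In \cite{SV1,SV2} it is paid for by
curvature terms kept inside the one-step inequality. These terms sit at $x_{n+1}$
when they come from $f$ and at $x_n$ when they come from $h$, which leads to two
separate analyses.

We pay for it with two terms that are already present in the convex case. One is
the residual $\mathbb J(x_n,w_n)$, which controls $\|x_n-\bar x\|^2$ by
\eqref{eq:growth}. The other is the dissipation, which controls the distances from
$x_n$ to the neighbouring iterates. Relative to the increase of the weight, the
dissipation carries a factor $1/\tau_{n-1}$, and this factor tends to infinity. So
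it does not matter at which iterate the curvature is located, and there are no
coefficients to match. Table~\ref{tab} compares the two approaches.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the proof of the two accelerated rates.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{lYY}
\toprule
\textbf{Step} & \textbf{Soe and Vetrivel} & \textbf{This work}\\
\midrule
One-step inequality & One for strongly convex $f$, another for strongly convex $h$
    & The convex inequality only\\
Energy & Two, one of them involving $\mu\tau_n$ & One, the usual convex energy\\
Increase of the weight & Five coefficient comparisons, tied to the two parameter rules
    & Young's inequality and $\tau_n\to0$\\
Final estimates & Free multiplier and a supremum over a dual ball
    & Fixed multiplier and a telescoping sum\\
\bottomrule
\end{tabularx}
\end{table}

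The new step is Lemma~\ref{lem:weighted}. The other ingredients are known, and we
prove them in full. Lemma~\ref{lem:descent} is Malitsky's estimate \cite{M} in the
primal--dual form of \cite{CY,STV,SV1}, with the two forward terms handled as one
vector as in \cite{CYZ}. Lemma~\ref{lem:steps} follows the idea of
\cite[Lemma~4.6]{SV2}. A lower bound of the type \eqref{eq:growth} appears in the
accelerated analysis of \cite{CP}, alongside a strongly convex one-step inequality.
Reading the feasibility violation off the multipliers is standard for dual methods
\cite{NO}, and is used for a golden ratio type method in \cite{CDY}.

The remainder of the paper is arranged as follows.
\begin{itemize}
    \item In Section~\ref{sec:acc}, we state one scheme that contains both
    algorithms and prove its $\mathcal O(1/N^2)$ rate.
    \item In Section~\ref{sec:cases}, we read off the two theorems of \cite{SV1}.
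    \item In Section~\ref{sec:iterates}, we deduce convergence of the iterates.
    This part is not needed for the rate.
\end{itemize}

\section{Accelerated adaptive GRPDA}\label{sec:acc}

The method estimates the smoothness of $h$ by
$L_n:=\|\nabla h(x_n)-\nabla h(x_{n-1})\|/\|x_n-x_{n-1}\|$. When $x_n=x_{n-1}$, we
set $L_n:=0$ as in \cite{SV2}. The second entry of the minimum in \eqref{eq:tau} is
then in force at every iteration, which the proofs in \cite{SV1} also require.

\begin{algorithm}[H]
\caption{Accelerated adaptive GRPDA for \eqref{eq:problem}}\label{alg}
\textbf{Input.} Points $z_0=x_0\in\mathbb H_1$, $y_0\in\mathbb H_2$, and numbers
$\tau_0,\beta_0>0$, $\theta_0=1$, $\psi\in(1,\varphi]$, $\rho=\psi^{-1}+\psi^{-2}$,
$\alpha\in(0,\frac12)$, $\nu\ge0$ and
\begin{equation}\label{eq:gamma}
    0<\gamma<\frac{\psi-1}{\psi}\,\mu .
\end{equation}
\textbf{for} $n=1,2,\ldots$ \textbf{do}

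\quad\textbf{Step 1} (Primal point)
\[
    z_n=\frac{\psi-1}{\psi}x_{n-1}+\frac1\psi z_{n-1},\qquad
    x_n=\prox_{\tau_{n-1}f}\bigl(z_n-\tau_{n-1}(\nabla h(x_{n-1})+K^*y_{n-1})\bigr).
\]
\quad\textbf{Step 2} (Step-sizes)
\begin{gather}
    \beta_n=\beta_{n-1}\Bigl(1+\frac{\gamma\tau_{n-1}}{1+\nu\tau_{n-1}}\Bigr),
    \qquad D_n=L_n^2+\psi\beta_n\|K\|^2,\label{eq:beta}\\
    \tau_n=\min\Bigl\{\rho\tau_{n-1},\
    \frac{\psi\alpha^2\theta_{n-1}}{D_n\tau_{n-1}}\Bigr\},
    \qquad\sigma_n=\beta_n\tau_n,\qquad
    \theta_n=\frac{\psi\tau_n}{\tau_{n-1}}.\label{eq:tau}
\end{gather}
\quad\textbf{Step 3} (Dual point)
\[
    w_n=\prox_{g/\sigma_n}\bigl(Kx_n+y_{n-1}/\sigma_n\bigr),\qquad
    y_n=y_{n-1}+\sigma_n(Kx_n-w_n).
\]
\textbf{end for}
\end{algorithm}

\begin{remark}
The sequence $(\beta_n)$ increases, and $\rho\ge1$. The two entries of the minimum in
\eqref{eq:tau} give, respectively,
\begin{equation}\label{eq:rule}
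    \theta_n\le1+\frac1\psi<\frac1\alpha\quad(n\ge0),\qquad\quad
    D_n\tau_n^2\le\alpha^2\theta_n\theta_{n-1}<1\quad(n\ge1).
\end{equation}
\end{remark}

From now on, all sequences are those of Algorithm~\ref{alg}. Put
$\delta:=(1-2\alpha)\psi>0$ and, for $n\ge1$,
\begin{align*}
    V_n&:=\frac{\psi}{\psi-1}\|z_{n+1}-\bar x\|^2+\alpha\theta_{n-1}\|x_n-x_{n-1}\|^2,
    & J_n&:=\mathbb J(x_n,w_n)\ge0,\\
    E_n&:=\beta_nV_n+\|y_{n-1}-\bar y\|^2,
    & R_n&:=\|z_{n+1}-x_n\|^2+\|x_{n+1}-x_n\|^2 .
\end{align*}
We call $E_n$ the energy and $R_n$ the dissipation. The first lemma needs convexity
only.

\begin{lemma}\label{lem:descent}
For every $n\ge1$,
\begin{equation}\label{eq:descent}
    \beta_nV_{n+1}+\|y_n-\bar y\|^2
    +\sigma_n\Bigl(2J_n+\frac{\delta}{\tau_{n-1}}R_n\Bigr)\le E_n .
\end{equation}
Consequently, $(x_n)$ and $(L_n)$ are bounded.
\end{lemma}

\begin{proof}
Let $F_n:=\nabla h(x_n)+K^*y_n$. The two proximal steps say that
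\begin{equation}\label{eq:incl}
    p_n:=\frac{z_n-x_n}{\tau_{n-1}}-F_{n-1}\in\partial f(x_n),
    \qquad y_n\in\partial g(w_n).
\end{equation}
Hence, by convexity and $\bar w=K\bar x$,
\begin{align*}
    f(x_n)-f(\bar x)
    &\le\langle p_n,x_n-x_{n+1}\rangle+\langle p_{n+1},x_{n+1}-\bar x\rangle,\\
    h(x_n)-h(\bar x)+g(w_n)-g(\bar w)
    &\le\langle F_n,x_n-\bar x\rangle-\langle y_n,Kx_n-w_n\rangle,
\end{align*}
and therefore
\[
    J_n\le\langle p_{n+1}+F_n,x_{n+1}-\bar x\rangle
    +\langle p_n+F_n,x_n-x_{n+1}\rangle+\langle\bar y-y_n,Kx_n-w_n\rangle .
\]
Insert \eqref{eq:incl}, the relation $z_n-x_n=\psi(z_{n+1}-x_n)$ and the update of
$y_n$. This shows that $2\tau_nJ_n$ is at most the sum of the four left-hand sides
below:
\begin{align*}
    2\langle z_{n+1}-x_{n+1},x_{n+1}-\bar x\rangle
    &=\tfrac{\psi}{\psi-1}\bigl(\|z_{n+1}-\bar x\|^2-\|z_{n+2}-\bar x\|^2\bigr)
      -\bigl(1+\tfrac1\psi\bigr)\|x_{n+1}-z_{n+1}\|^2,\\
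    2\theta_n\langle z_{n+1}-x_n,x_n-x_{n+1}\rangle
    &=\theta_n\|x_{n+1}-z_{n+1}\|^2-\theta_nR_n,\\
    \tfrac2{\beta_n}\langle\bar y-y_n,y_n-y_{n-1}\rangle
    &=\tfrac1{\beta_n}\bigl(\|y_{n-1}-\bar y\|^2-\|y_n-\bar y\|^2
      -\|y_n-y_{n-1}\|^2\bigr),\\
    2\tau_n\langle F_n-F_{n-1},x_n-x_{n+1}\rangle
    &\le\alpha\theta_n\|x_{n+1}-x_n\|^2+\alpha\theta_{n-1}S_n,
\end{align*}
where $S_n:=\|x_n-x_{n-1}\|^2+\|y_n-y_{n-1}\|^2/\beta_n$. The three identities
follow by expanding squares, using
$z_{n+2}=z_{n+1}+\frac{\psi-1}{\psi}(x_{n+1}-z_{n+1})$ in the first. The last line
is Young's inequality, since Cauchy--Schwarz and \eqref{eq:rule} give
\[
    \tau_n^2\|F_n-F_{n-1}\|^2
    \le\tau_n^2\bigl(L_n\|x_n-x_{n-1}\|+\|K\|\|y_n-y_{n-1}\|\bigr)^2
    \le\tau_n^2D_nS_n\le\alpha^2\theta_n\theta_{n-1}S_n .
\]
Add the four lines. By \eqref{eq:rule}, the total coefficients of
$\|x_{n+1}-z_{n+1}\|^2$ and $\|y_n-y_{n-1}\|^2$ are nonpositive, so
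\[
    2\tau_nJ_n\le V_n-V_{n+1}
    +\tfrac1{\beta_n}\bigl(\|y_{n-1}-\bar y\|^2-\|y_n-\bar y\|^2\bigr)
    -\theta_nR_n+2\alpha\theta_n\|x_{n+1}-x_n\|^2 .
\]
Using $\|x_{n+1}-x_n\|^2\le R_n$ and multiplying by $\beta_n$, we obtain
\eqref{eq:descent}.

As $\beta_{n+1}\ge\beta_n$, inequality \eqref{eq:descent} implies
\begin{equation}\label{eq:plain}
    E_{n+1}/\beta_{n+1}+2\tau_nJ_n\le E_n/\beta_n .
\end{equation}
Thus $(V_n)$ is bounded, and so are $z_n$ and $x_n=(\psi z_{n+1}-z_n)/(\psi-1)$.
Local smoothness then bounds $(L_n)$.
\end{proof}

\begin{lemma}\label{lem:steps}
The numbers $t_n:=\tau_n\sqrt{\beta_n}$ lie between two positive constants, and
$\inf_{n\ge1}\sqrt{\beta_n}/n>0$. In particular, $\tau_n\to0$, and there is $c>0$
such that $\sigma_n\ge cn$ for all $n\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:rule}, $t_n\le1/\|K\|$ for $n\ge1$. So $\tau_n$ is bounded, and by
\eqref{eq:beta} so is $\beta_{n+1}/\beta_n$. Since $(L_n)$ is bounded, it follows
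that $D_n=\mathcal O(\beta_{n-2})$, and hence
$D_n\tau_{n-2}=\mathcal O(\sqrt{\beta_{n-2}})$. Substituting
$\theta_{n-1}=\psi\tau_{n-1}/\tau_{n-2}$ in \eqref{eq:tau}, we find a constant
$C\ge1/t_1$ such that
\[
    \frac1{\tau_n}
    =\max\Bigl\{\frac1{\rho\tau_{n-1}},\frac{D_n\tau_{n-2}}{\alpha^2\psi^2}\Bigr\}
    \le\max\Bigl\{\frac1{\tau_{n-1}},C\sqrt{\beta_n}\Bigr\}\qquad\forall n\ge2 .
\]
As $(\beta_n)$ increases, induction gives $1/\tau_n\le C\sqrt{\beta_n}$, that is,
$t_n\ge1/C$ for $n\ge1$. Therefore the increments
\begin{equation}\label{eq:increment}
    \sqrt{\beta_{n+1}}-\sqrt{\beta_n}
    =\frac{\gamma t_n}{(1+\nu\tau_n)\bigl(1+\sqrt{\beta_{n+1}/\beta_n}\bigr)}
\end{equation}
are bounded away from zero. Finally, $\tau_n=t_n/\sqrt{\beta_n}$ and
$\sigma_n=t_n\sqrt{\beta_n}$.
\end{proof}

It remains to raise the weight of $V_{n+1}$ in \eqref{eq:descent} from $\beta_n$ to
$\beta_{n+1}$. By \eqref{eq:gamma}, we may define $\varepsilon\in(0,1)$ by
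$\frac{\psi}{\psi-1}\gamma=(1-\varepsilon)^2\mu$.

\begin{lemma}\label{lem:weighted}
There is an index $m$ such that
\begin{equation}\label{eq:weighted}
    E_{n+1}+2\varepsilon\sigma_n(J_n+R_n)\le E_n\qquad\forall n\ge m .
\end{equation}
Consequently, $(E_n)$ and $(y_n)$ are bounded, and
$\sum_{n\ge1}\sigma_n(J_n+R_n)<\infty$.
\end{lemma}

\begin{proof}
The point $z_{n+2}$ lies on the segment from $z_{n+1}$ to $x_{n+1}$, so
$\|z_{n+2}-x_n\|^2\le R_n$. By Young's inequality and \eqref{eq:growth},
\[
    \mu\|z_{n+2}-\bar x\|^2
    \le\frac{\mu\|x_n-\bar x\|^2}{1-\varepsilon}+\frac{\mu R_n}{\varepsilon}
    \le\frac{2J_n}{1-\varepsilon}+\frac{\mu R_n}{\varepsilon}.
\]
The second term of $V_{n+1}$ is at most $R_n$, and $\gamma<\mu/\varepsilon$. Hence
\begin{equation}\label{eq:key}
    \gamma V_{n+1}\le2(1-\varepsilon)J_n+\frac{2\mu}{\varepsilon}R_n .
\end{equation}
Since $\beta_{n+1}-\beta_n\le\gamma\sigma_n$, adding $\sigma_n$ times \eqref{eq:key}
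to \eqref{eq:descent} yields
\[
    E_{n+1}+2\varepsilon\sigma_nJ_n
    +\sigma_n\Bigl(\frac{\delta}{\tau_{n-1}}-\frac{2\mu}{\varepsilon}\Bigr)R_n\le E_n .
\]
The bracket tends to $+\infty$ by Lemma~\ref{lem:steps}, which proves
\eqref{eq:weighted}. Summing \eqref{eq:weighted} gives the remaining claims.
\end{proof}

The ergodic sequences are the same as in \cite{SV1}:
\[
    Q_N:=\sum_{n=1}^N\sigma_n,\qquad
    \widetilde x_N:=\frac1{Q_N}\sum_{n=1}^N\sigma_nx_n,\qquad
    \widetilde w_N:=\frac1{Q_N}\sum_{n=1}^N\sigma_nw_n .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $(\bar x,\bar w,\bar y)\in\mathbf\Pi$. For
every run of Algorithm~\ref{alg} there is $P>0$ such that, for all $N\ge1$,
\[
    \bigl|\Phi(\widetilde x_N,\widetilde w_N)-\Phi(\bar x,\bar w)\bigr|
    \le\frac{P}{N^2+N},\qquad
    \|K\widetilde x_N-\widetilde w_N\|\le\frac{P}{N^2+N}.
\]
\end{theorem}

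\begin{proof}
Summing the updates of $y_n$ and applying Jensen's inequality to $\mathbb J$, we get
\[
    K\widetilde x_N-\widetilde w_N=\frac{y_N-y_0}{Q_N},\qquad
    0\le\mathbb J(\widetilde x_N,\widetilde w_N)
    \le\frac{\sum_{n=1}^N\sigma_nJ_n}{Q_N}.
\]
Both numerators are bounded by Lemma~\ref{lem:weighted}, and $Q_N\ge c(N^2+N)/2$ by
Lemma~\ref{lem:steps}. By \eqref{eq:J}, the objective residual equals
$\mathbb J(\widetilde x_N,\widetilde w_N)
-\langle\bar y,K\widetilde x_N-\widetilde w_N\rangle$, so both estimates follow.
\end{proof}

\begin{remark}[Constants]\label{rem:constants}
The contribution of the first $m$ iterations can be bounded explicitly. Since
$1/\tau_n\ge\|K\|\sqrt{\beta_n}$ for $n\ge1$, we may take the first $m\ge2$ with
$\sqrt{\beta_{m-1}}\ge B:=2(\varepsilon+\mu/\varepsilon)/(\delta\|K\|)$. For $n\ge1$
the increments \eqref{eq:increment} are at most $\gamma/(2\|K\|)$, so
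$\sqrt{\beta_m}\le\max\{\sqrt{\beta_1},B\}+\gamma/\|K\|$. Now use $\beta_m$ times
\eqref{eq:plain} for $n<m$, and \eqref{eq:weighted} for $n\ge m$. This shows that
$A:=\beta_mE_1/\beta_1$ bounds both $\sup_nE_n$ and
$2\varepsilon\sum_n\sigma_nJ_n$. Hence
\[
    \|K\widetilde x_N-\widetilde w_N\|\le\frac{2\sqrt A}{Q_N},\qquad
    \bigl|\Phi(\widetilde x_N,\widetilde w_N)-\Phi(\bar x,\bar w)\bigr|
    \le\frac{A/(2\varepsilon)+2\|\bar y\|\sqrt A}{Q_N}.
\]
These numerators may be larger than those produced by the coefficient matching in
\cite{SV1,SV2}, particularly when $\varepsilon$ is small.
\end{remark}

\subsection[When f or h is strongly convex]{When $f$ or $h$ is strongly convex}
\label{sec:cases}

Algorithms~3 and~4 of \cite{SV1} perform the steps of Algorithm~\ref{alg}, with an
upper bound on $\tau_0$ that we do not need, in the following two settings. Here
$\psi_0$ is the real root of $\psi^3=\psi+1$.
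\begin{itemize}
    \item[(F)] The function $f$ is $\mu$-strongly convex, $\psi\in(\psi_0,\varphi)$,
    $0<\alpha\le\frac13$, and
    \[
        \beta_n=\beta_{n-1}
        \Bigl(1+\frac{\mu(\psi-\rho)\tau_{n-1}}{\psi+\rho\mu\tau_{n-1}}\Bigr).
    \]
    \item[(H)] The function $h$ is $\mu$-strongly convex, $\psi\in(1,\varphi)$,
    $0<\alpha<\frac13$, and $\beta_n=\beta_{n-1}(1+\gamma\tau_{n-1})$. The parameter
    $\gamma>0$ obeys three upper bounds, the first of which is
    $\gamma\le\mu(\psi-1)/(3\psi)$.
\end{itemize}

\begin{corollary}[{\cite[Theorems~6.1 and~6.2]{SV1}}]\label{cor:SV}
In either of the settings \textup{(F)} and \textup{(H)}, let
$(\bar x,\bar w,\bar y)\in\mathbf\Pi$ and $b>0$. Then there are $c_1,P_4>0$ such
that, for all $N\ge1$,
\[
    \bigl|\Phi(\widetilde x_N,\widetilde w_N)-\Phi(\bar x,\bar w)\bigr|
    \le\frac{P_4}{c_1(N^2+N)},\qquad
    \|K\widetilde x_N-\widetilde w_N\|\le\frac{P_4}{b\,c_1(N^2+N)}.
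\]
\end{corollary}

\begin{proof}
In both settings $f+h$ is $\mu$-strongly convex. The rule in (F) is \eqref{eq:beta}
with $\gamma=\mu(\psi-\rho)/\psi$ and $\nu=\rho\mu/\psi$. The condition
$\psi_0<\psi<\varphi$ means $1<\rho<\psi$, which is exactly \eqref{eq:gamma}. The
rule in (H) is \eqref{eq:beta} with $\nu=0$, and its first bound on $\gamma$ implies
\eqref{eq:gamma}. Apply Theorem~\ref{thm:main} and take $c_1=1$,
$P_4=P\max\{1,b\}$.
\end{proof}

As in \cite{SV1}, the constant $P_4$ depends on $b$. The other two bounds on
$\gamma$ in (H) play no role.

\subsection{Convergence of the iterates}\label{sec:iterates}

For setting (F), \cite[Theorem~4.7]{SV2} also asserts that $(y_n)$ converges and
that the primal iterates converge at the rate $\mathcal O(1/n)$. Our lemmas give
this as well.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, $(y_n)$ converges to a point $y^*$ with
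$(\bar x,\bar w,y^*)\in\mathbf\Pi$, and $\|x_n-\bar x\|+\|z_n-\bar x\|=o(1/n)$.
\end{corollary}

\begin{proof}
Since $(E_n)$ is bounded and $\beta_n,\sigma_n\to\infty$, we have $z_n\to\bar x$,
hence $x_n\to\bar x$ and $w_n=Kx_n-(y_n-y_{n-1})/\sigma_n\to\bar w$. By
\eqref{eq:beta}, $\beta_n\to\infty$ forces $\sum\tau_n=\infty$, whereas
$\sum\tau_n\beta_n(J_n+R_n)<\infty$. So there is a subsequence along which
$\beta_n(J_n+R_n)\to0$ and $y_n$ tends to some $y^*$. Along it, \eqref{eq:key} and
the boundedness of $\beta_{n+1}/\beta_n$ and $1/t_n$ give
\[
    \beta_{n+1}V_{n+1}\to0,\qquad
    \|z_{n+1}-x_{n+1}\|^2/\tau_n^2\le2\beta_nR_n/t_n^2\to0 .
\]
In particular, $p_{n+1}\to-\nabla h(\bar x)-K^*y^*$ along the subsequence. The
graphs of $\partial f$ and $\partial g$ are closed, so \eqref{eq:incl} yields
$(\bar x,\bar w,y^*)\in\mathbf\Pi$.

Now take $\bar y=y^*$, which leaves $V_n$ unchanged. Then $(E_n)$ is eventually
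nonincreasing by Lemma~\ref{lem:weighted} and tends to zero along a subsequence.
Thus $E_n\to0$, so $y_n\to y^*$ and $\beta_n\|z_{n+1}-\bar x\|^2\to0$. The rate
follows from Lemma~\ref{lem:steps} and $x_n=(\psi z_{n+1}-z_n)/(\psi-1)$.
\end{proof}

\section{Conclusion}

Both accelerated rates of Soe and Vetrivel follow from the convex one-step
inequality, the growth bound \eqref{eq:growth} and the order of the step-sizes. The
restrictions attached to their two rules for $\beta_n$ reduce to the single
condition \eqref{eq:gamma}. The proof also shows that Theorem~\ref{thm:main} remains
true without strong convexity, provided that \eqref{eq:growth} holds at the chosen
saddle point. We leave two questions open.

\begin{itemize}
    \item \textbf{Unknown curvature.} Condition \eqref{eq:gamma} requires a lower
    bound on $\mu$, but it matters only for large $n$. This may help with the
    problem, raised in \cite{SV1}, of estimating $\mu$ during the run.
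    \item \textbf{Larger averaging parameters.} The convex analysis in \cite{CYZ}
    allows $\psi>\varphi$. It would be useful to know how far
    Lemma~\ref{lem:weighted} extends to linesearch-free methods in that range.
\end{itemize}

\end{document}
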